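# Sharp Neural Scaling Laws for Holomorphic Operators: Kolmogorov Widths in Place of Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The errors of operator networks often decay as powers of the model size and the data size, while the theory of Lipschitz operators gives such laws only for low-dimensional inputs. Holomorphy of the operator restores power laws, but the known general bounds lose part of the exponent and say nothing about rough inputs. We prove that no power is lost. If a compact subset of a Banach space has Kolmogorov widths $O(N^{-s})$, for any $s>0$, then its image under every holomorphic map has widths at most $N^{-s}\exp\big(C(\log N)^{(s+1)/(2s+1)}\big)$. This bound is sharp up to the value of $C$, and it removes the loss of one power in a theorem of Cohen and DeVore. We then determine the exact exponents of the model and data scaling laws for holomorphic operators on Hölder balls of any order, and show that deep operator networks attain them. The data law covers all input distributions, numbers of output observations and noise levels.

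**Key words:** deep operator learning, neural scaling law, holomorphic operator, Kolmogorov width, minimax rate

## 1 Introduction

Deep Operator Networks (DeepONets) approximate maps between function spaces, such as solution operators of differential equations (Chen and Chen, 1995; Lu et al., 2021). In experiments, their test error often follows a power law (Lu et al., 2021; de Hoop et al., 2022).

Liu, Zhang, Liao and Schaeffer (2024) set out to explain these laws. For Lipschitz operators on a ball of Lipschitz functions, they obtained logarithmic rates. They obtained power laws when the inputs lie in a subspace of fixed dimension, and Yan et al. (2026) relate the exponent to an intrinsic dimension for transformers. Slow rates are unavoidable for general Lipschitz operators (Lanthaler and Stuart, 2023; Kovachki et al., 2024; Adcock et al., 2025; Liu, 2026). A power law on infinite-dimensional inputs must therefore use more about the operator.

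One approach emulates a numerical solver (Lanthaler et al., 2022; Chandramoorthy et al., 2026). Another uses the fact that many solution operators are holomorphic. The basic general result here is due to Cohen and DeVore (2016). If a compact set $K$ has Kolmogorov widths $O(N^{-s})$ with $s>1$, and $G$ is holomorphic near $K$, then $G(K)$ has widths $O(N^{-t})$ for every $t<s-1$. Linear maps lose nothing, and their work leaves open whether the loss of one power is necessary.

Similar losses and thresholds appear in later work. For inputs in the Hilbert cube $\prod_j[-j^{-r},j^{-r}]$ with $r>1$, Herrmann et al. (2024) obtain the input exponent $r-1$ uniformly, and $r-1/2$ in mean square under a product measure. Reinhardt et al. (2024) derive statistical rates, and Hoang et al. (2026) prove nearly minimax mean-square rates in this Hilbert setting. Adcock et al. (2024) obtain optimal rates under an $\ell^p$ summability condition with $p<1$. For elliptic equations with wavelet-type coefficients, the uniform exponent of Bachmayr et al. (2017) is $1/2$ below their mean-square exponent.

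The Lipschitz ball on a $d_U$-dimensional domain has $s=1/d_U\le1$. The theorem of Cohen and DeVore thus gives no rate for the inputs of Liu et al. (2024). Our results remove this obstruction. They are listed below and compared in Table 1.

1. Holomorphic maps between arbitrary Banach spaces preserve the width exponent, for every $s>0$. We also find the sharp order of the remaining subpolynomial loss.
2. We determine the exact model scaling exponent of DeepONet for holomorphic operators on Hölder balls.
3. Least squares over fully trainable DeepONets attains the minimax data exponent. We also determine the joint dependence of the minimax risk on the number of inputs, the number of output observations and the noise level. Brugiapaglia et al. (2026) list a noise-level-aware characterization as an open problem.
4. For every compact convex input set in a Hilbert space with widths $N^{-s+o(1)}$, the data scaling law of holomorphic functionals is determined by $s$.

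| Operators and inputs | Approximation error | Squared generalization error |
|---|---|---|
| Lipschitz (Liu et al., 2024) | $(\log W/\log\log W)^{-1/d_U}$ | $(\log n/\log\log n)^{-2/d_U}$ |
| Lipschitz, inputs spanned by $b_U$ functions (Liu et al., 2024) | $W^{-1/(b_U+d_V)}$ | $n^{-2/(2+b_U+d_V)}$ |
| Holomorphic (this paper) | $W^{-1/(d_U+d_V)}$ | $n^{-2/(2+d_U+d_V)}$ |
| Holomorphic and smoothing (this paper) | $W^{-1/\max(d_U,d_V)}$ | $n^{-2/(2+\max(d_U,d_V))}$ |

*Table 1. Rates for Lipschitz input and output functions on domains of dimensions $d_U$ and $d_V$, up to lower-order factors. Here $W$ is the model size and $n$ the data size. The exponents in the last two rows are optimal.*

The dyadic splitting of the input set and the localization in our proof come from Cohen and DeVore (2016). The new step assigns one complex variable to each dyadic block, where they assign one to each basis vector. This keeps the cancellations inside a block. The underlying distinction between uniform and absolute convergence goes back to Bohr (1913). Our lower bounds use Kahane–Salem–Zygmund random polynomials (Kahane, 1985) and Assouad's method.

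Section 2 collects notation and standard tools, and Section 3 describes the learning problem. Section 4 states the results, Section 5 proves them, and Section 6 concludes. Auxiliary lemmata are proved in the appendix.

## 2 Preliminary

### 2.1 Neural Network

A ReLU network alternates affine maps with the coordinatewise map $a\mapsto\max\{a,0\}$. The clipping $\mathrm{CL}(a)=\min\{\max\{a,-1\},1\}$ is such a network. Applying Proposition 3 of Yarotsky (2017) repeatedly, and clipping after each multiplication, gives the following fact.

**Lemma 1.** For $m\ge2$ and $\gamma\in(0,1/2)$, the product of $m$ numbers in $[-1,1]$ is approximated within $\gamma$ by a ReLU network of depth $O(m\log(m/\gamma))$. The network has $O(m^2\log(m/\gamma))$ nonzero parameters, all bounded by an absolute constant.

### 2.2 Widths, Covers and Holomorphy

The Kolmogorov widths of a compact subset $K$ of a Banach space $X$ are
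$$d_N(K)=\inf_{\dim E\le N}\ \sup_{x\in K}\operatorname{dist}(x,E),$$
where $E$ ranges over linear subspaces. We write $K_\delta=\{x:\operatorname{dist}(x,K)<\delta\}$, taken in the complexification if $X$ is real.

Holomorphic means complex Fréchet differentiable. A map that is holomorphic near $K$ is bounded on some $K_\delta$. We write $\mathcal N(\varepsilon,\cdot)$ for covering numbers in the uniform norm, with centers in the set being covered.

### 2.3 Interpolation

For $r>0$, let $\mathcal H^r$ consist of the functions on $[0,1]^d$ whose derivatives up to order $\lceil r\rceil-1$ are bounded, the highest being Hölder continuous with exponent $r-\lceil r\rceil+1$. The norm is the largest of these bounds and Hölder constants. Thus $\mathcal H^1$ is the Lipschitz class.

Let $I_k$ be continuous, piecewise tensor-product Lagrange interpolation of degree $\lceil r\rceil$ on dyadic cubes of side $2^{-k}$. Its nodes form nested uniform grids $\Gamma_k$, and its nodal basis is $\{\phi_{k,x}\}_{x\in\Gamma_k}$. Set $I_{-1}=0$ and $\Delta_{k,x}v=(v-I_{k-1}v)(x)$. We use the standard facts
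$$|\Gamma_k|\le C2^{kd},\qquad \sum_x|\phi_{k,x}|\le C_0,\qquad I_kv-I_{k-1}v=\sum_x(\Delta_{k,x}v)\phi_{k,x},$$
$$\|v-I_kv\|_\infty+|\Delta_{k,x}v|\le C2^{-kr}\|v\|_{\mathcal H^r}.\tag{1}$$
Each $\Delta_{k,x}v$ combines a bounded number of values of $v$ on $\Gamma_k$ with bounded coefficients.

### 2.4 Notation

Constants $c,C>0$ may change from line to line and depend only on the fixed parameters of the problem. Multi-indices have finite support. A set of multi-indices is downward closed if it contains $\mu'$ whenever it contains some $\mu\ge\mu'$.

For an input width exponent $s$, we put
$$\theta=\frac{s+1}{2s+1}\in\Big(\frac12,1\Big),\qquad \mathcal L(\varepsilon)=\exp\big(C(\log\varepsilon^{-1})^\theta\big),\quad 0<\varepsilon\le\tfrac12.$$
The factor $\mathcal L(\varepsilon)=\varepsilon^{-o(1)}$ absorbs constants and powers of $\log\varepsilon^{-1}$.

## 3 Problem Setup and Deep Operator Learning

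### 3.1 Problem Setup and Examples

Let $\Omega_U=[0,1]^{d_U}$, $\Omega_V=[0,1]^{d_V}$ and $r_U,r_V>0$. Let $U$ and $V$ be the unit balls of the real spaces $\mathcal H^{r_U}(\Omega_U)$ and $\mathcal H^{r_V}(\Omega_V)$. Fix $\delta>0$, and take $U_\delta$ in $C(\Omega_U;\mathbb C)$ with the uniform norm.

**Assumption 1 (Holomorphy).** The map $G:U_\delta\to C(\Omega_V;\mathbb C)$ is holomorphic, $\|G(u)\|_\infty\le1$ on $U_\delta$, and $G(U)\subset V$.

**Assumption 2 (Smoothing).** In addition, $\|G(u)\|_{\mathcal H^{r_V}}\le1$ for all $u\in U_\delta$.

Let $\mathcal A$ be the class of operators satisfying Assumption 1, and $\mathcal B$ the class satisfying both. We write $\mathcal C$ for either class and define
$$D_U=\frac{d_U}{r_U},\qquad D_V=\frac{d_V}{r_V},\qquad D=\begin{cases}D_U+D_V,&\mathcal C=\mathcal A,\\ \max\{D_U,D_V\},&\mathcal C=\mathcal B.\end{cases}$$
By (1), $d_N(U)=O(N^{-s})$ with $s=1/D_U$. This value of $s$ defines $\theta$ in all statements about $U$.

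Holomorphy is usually verified by the implicit function theorem and compactness, as in Cohen and DeVore (2016). The following operators satisfy the assumptions for some $\delta>0$, after the output is multiplied by a constant.

**Example 1.** For the pendulum $v''=-\gamma\sin v+u$ with $v(0)=v'(0)=0$, the map $u\mapsto v$ is in $\mathcal B$ with $r_V=2$.

**Example 2.** Consider Darcy flow $-\nabla\cdot(e^u\nabla v)=f$ on the cube, with $f\in L^\infty$ and zero boundary values. For continuous real $u$, the differential operator is an isomorphism $W_0^{1,q}\to W^{-1,q}$ for all $1<q<\infty$. Hence $u\mapsto v$ is in $\mathcal B$ for every $r_V<1$.

**Example 3.** By the Cole–Hopf formula, the solution operator of the periodic viscous Burgers equation at a positive time is in $\mathcal B$ for every $r_V$. The map $u\mapsto\sin u$ does not smooth, and is in $\mathcal A$ with $r_V=r_U$.

### 3.2 Deep Operator Learning

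For large $W$, let $\mathbf u$ be the restriction of $u$ to the finest grid $\Gamma_k\subset\Omega_U$ with at most $W$ points. The class $\mathcal G_{\rm NN}(W)$ consists of the DeepONets
$$H(u)(y)=\mathrm{CL}\Big(\sum_{j=1}^Na_j(\mathbf u)\,q_j(y)\Big),\qquad N\le W.$$
The branch nets $a_j$ and trunk nets $q_j$ are ReLU networks of width at most $W$ and depth at most $\log^3W$. Together they have at most $W$ nonzero parameters, each bounded by $W$. This is the architecture of Liu et al. (2024), with the subnetworks sharing one parameter budget.

We write $\|H\|_{\infty,\infty}=\sup_{u\in U}\|H(u)\|_\infty$.

## 4 Main Results

### 4.1 Widths under Holomorphic Maps

**Theorem 1.** Let $s>0$ and $\theta=(s+1)/(2s+1)$.

(i) Let $K$ be a compact subset of a complex Banach space with $d_N(K)=O(N^{-s})$, and let $\delta>0$. There is a constant $C$ such that, for every $N\ge2$, there are points $x^1,\dots,x^N\in K_\delta$ and functions $\varphi_1,\dots,\varphi_N:K\to\mathbb C$ with the following property. For every complex Banach space $Y$ and every holomorphic $G:K_\delta\to Y$ bounded by $\beta$,
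$$\sup_{x\in K}\Big\|G(x)-\sum_{i=1}^N\varphi_i(x)G(x^i)\Big\|\le\beta N^{-s}\exp\big(C(\log N)^\theta\big).$$
In particular, $d_N(G(K))$ satisfies the same bound.

(ii) There are such $K$ and $G$, and a constant $c>0$, for which
$$d_N(G(K))\ge N^{-s}\exp\big(c(\log N)^\theta\big)\quad\text{for all large }N.$$

Theorem 1 is proved in Section 5.1. It has the following consequences.

- **Optimality.** The condition $t<s-1$ of Cohen and DeVore can be replaced by $t<s$, and the statement with $t=s$ is false. The identity map is holomorphic, so for each $K$ the best exponent valid for all holomorphic maps is exactly the width exponent of $K$.
- **Connection to existing works.** The Hilbert cube of Section 1 has widths $O(N^{-(r-1/2)})$. Its uniform $N$-term exponent therefore improves from $r-1$ to $r-1/2$, and the range extends to all $r>1/2$. For Hilbert-valued maps, greedy reduced bases inherit every rate $N^{-t}$ with $t<s$, by Binev et al. (2011).
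- **Designed data.** The approximation uses $N$ exact evaluations of $G$, at points chosen without knowledge of $G$. These points need not lie in $K$, and we do not claim that this formula is stable under noise.

### 4.2 DeepONet Approximation Error and Model Scaling Law

**Theorem 2.** As $W\to\infty$,
$$W^{-1/D-o(1)}\le\sup_{G\in\mathcal C}\ \inf_{H\in\mathcal G_{\rm NN}(W)}\|G-H\|_{\infty,\infty}\le W^{-1/D}\exp\big(C(\log W)^\theta\big).$$

Theorem 2 is proved in Section 5.2.

- **Model scaling law.** A power law holds on the whole infinite-dimensional ball $U$, however small $r_U$ is. For Lipschitz inputs and outputs and $\mathcal C=\mathcal A$, it is the low-dimensional law of Liu et al. (2024), with the number of basis functions $b_U$ replaced by the spatial dimension $d_U$.
- **Optimality.** The lower bound uses only covering numbers. It applies to any family of models whose logarithmic covering numbers are $W^{1+o(1)}$ at scales polynomial in $1/W$.

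### 4.3 Generalization Error and Data Scaling Law

**Setting 1.** Let $\rho_u$ and $\rho_y$ be probability measures on $U$ and $\Omega_V$. For $i\le n$ and $j\le n_y$, we observe $u_i\sim\rho_u$, $y_{ij}\sim\rho_y$ and
$$v_{ij}=G(u_i)(y_{ij})+\xi_{ij}.$$
The variables $u_i,y_{ij},\xi_{ij}$ are all independent. The noise is centered and sub-Gaussian with variance proxy $\sigma^2$, where $0\le\sigma\le1$.

Write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_u\otimes\rho_y)$. A least squares estimator over a class minimizes
$$\frac1{nn_y}\sum_{i,j}\big(H(u_i)(y_{ij})-v_{ij}\big)^2.\tag{2}$$

**Theorem 3.** In Setting 1, let $G\in\mathcal C$, and let $\widehat G$ minimize (2) over $\mathcal G_{\rm NN}(W)$ with $W=\lceil n^{D/(2+D)}\rceil$. For all large $n$,
$$\mathbb E\|\widehat G-G\|_\rho^2\le n^{-2/(2+D)}\exp\big(C(\log n)^\theta\big).$$
The bound is uniform in $G$, $\rho_u$, $\rho_y$, $n_y$ and $\sigma$.

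Define the minimax risk $\mathcal R=\inf_{\widehat G}\sup\mathbb E\|\widehat G-G\|_\rho^2$. The infimum is over all estimators. The supremum is over $G\in\mathcal C$ and all distributions allowed in Setting 1.

**Theorem 4.** Let
$$\mathcal E=\max\Big\{\Big(\frac{\sigma^2}{nn_y}\Big)^{\frac2{2+D}},\ (nn_y)^{-\frac2D},\ n^{-\frac2{D_U}},\ \frac1n\Big\}.$$
Then $\mathcal R=\mathcal E^{1+o(1)}$ as $n\to\infty$, uniformly in $n_y\ge1$ and $\sigma\in[0,1]$. The upper bound is attained by least squares over a finite subset of $\mathcal G_{\rm NN}(W)$ with $W=\mathcal E^{-D/2-o(1)}$.

Both theorems are proved in Section 5.3.

- **Data scaling law.** For fixed $n_y$ and $\sigma>0$, the exponent in Theorem 3 is minimax optimal. For the pendulum with Lipschitz forcing, the approximation error is at most $W^{-1+o(1)}$ and the squared generalization error is at most $n^{-2/3+o(1)}$.
- **Effects of $n$, $n_y$ and $\sigma$.** The first two terms depend on the sample only through the total number $nn_y$ of observations. Increasing $n_y$ helps until the error reaches the floor $n^{-\min\{1,2/D_U\}}$. Beyond that point, only new input functions help.

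### 4.4 General Input Sets

The role of the width exponent is not special to Hölder balls. Let $\mathcal F(K)$ denote the holomorphic functionals on $K_\delta$ that are bounded by one and real on $K$. Consider Setting 1 with inputs in $K$ and one scalar observation per input.

**Theorem 5.** Let $K$ be a compact convex subset of a real Hilbert space, with $d_N(K)=N^{-s+o(1)}$ for some $s>0$. Uniformly in $\sigma\in[0,1]$, the minimax risk over $\mathcal F(K)$ is
$$\max\Big\{(\sigma^2/n)^{\frac{2s}{2s+1}},\ n^{-2s},\ n^{-1}\Big\}^{1+o(1)}.$$
The upper bound holds for every compact subset of a Banach space with $d_N(K)\le N^{-s+o(1)}$.

Theorem 5 is proved in Section 5.4. Thus $1/s$ plays the role that the intrinsic dimension plays in Lipschitz regression.

## 5 Proof of Main Results

### 5.1 Proof of Theorem 1

All our upper bounds rest on the following expansion.

**Theorem 6.** Let $b>1$, $s>0$ and $1\le n_k\le Ab^k$ for $k\ge0$. There are constants $B\ge2\sum_kb^{-sk}$, depending only on $b$ and $s$, and $C$, depending also on $A$, such that the following holds. For every $\lambda\ge1$, there is a downward closed set $\mathcal M$ of multi-indices $\mu=(\mu_{k,j})_{k\ge0,\,j\le n_k}$ with two properties.

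(a) We have $|\mathcal M|\le\exp(\lambda/s+C\lambda^\theta)$, and $|\mu|\le\lambda/\log2$ for $\mu\in\mathcal M$. If a variable of block $k$ occurs in $\mathcal M$, then $n_k\le|\mathcal M|$.

(b) Let $G$ be holomorphic and bounded by $\beta$ on the open ball of center $x^*$ and radius $\varrho$ in a complex Banach space. Given vectors $\psi_{k,j}$, let $t_\mu$ be the Taylor coefficients at zero of $\zeta\mapsto G(x^*+\sum\zeta_{k,j}\psi_{k,j})$. If the vectors $x_k=\sum_jz_{k,j}\psi_{k,j}$ satisfy $\|x_k\|\le\frac{\varrho}{2B}b^{-sk}$ for all $k$, then
$$\Big\|G\Big(x^*+\sum_kx_k\Big)-\sum_{\mu\in\mathcal M}t_\mu z^\mu\Big\|\le\beta e^{-\lambda+C\sqrt\lambda}.\tag{3}$$

*Proof.* Set
$$\tau=\frac s2\lambda^{-s/(2s+1)},\qquad R_k=2b^{sk/2}+\tau b^{(s-\tau)k}.$$
Since $\tau/(1-b^{-\tau})$ is bounded for $0<\tau\le s/2$, there is $B=B(b,s)$ with
$$\sum_kR_kb^{-sk}=\frac2{1-b^{-s/2}}+\frac{\tau}{1-b^{-\tau}}\le B.\tag{4}$$
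The *block degree* of $\mu$ is the multi-index $\nu(\mu)$ with entries $\nu_k=\sum_j\mu_{k,j}$. Write $R^\nu=\prod_kR_k^{\nu_k}$ and define
$$\mathcal M=\{\mu:R^{\nu(\mu)}\le e^\lambda\}.$$
This set is finite and downward closed. The degree bound follows from $R_k\ge2$. If block $k$ occurs, then all $n_k$ unit indices of that block belong to $\mathcal M$.

• *Counting.* Let $p=(1+\tau)/(s-\tau)$, so that $1/s\le p\le1/s+C\tau$. Since $R_k^{-p}\le2^{-1/s}$,
$$|\mathcal M|\le e^{p\lambda}\sum_\mu R^{-p\nu(\mu)}=e^{p\lambda}\prod_k(1-R_k^{-p})^{-n_k}\le\exp\Big(p\lambda+C\sum_kn_kR_k^{-p}\Big).$$
The second term in the definition of $R_k$ gives
$$\sum_kn_kR_k^{-p}\le A\tau^{-p}\sum_kb^{-\tau k}\le C\tau^{-1-1/s},$$
where we used that $\tau^{-C\tau}$ is bounded. Both $\tau\lambda$ and $\tau^{-1-1/s}$ are constant multiples of $\lambda^\theta$. This proves (a).

• *Bounding the error.* Let $m$ exceed every block that occurs in $\mathcal M$. By (4), the function
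$$g(w_0,\dots,w_m)=G\Big(x^*+\sum_{k\le m}w_kx_k\Big)$$
is holomorphic and bounded by $\beta$ near the closed polydisc $\{|w_k|\le R_k\}$. Substituting $\zeta_{k,j}=w_kz_{k,j}$ identifies its Taylor coefficients, and Cauchy's inequality gives
$$\Big\|\sum_{\mu:\,\nu(\mu)=\nu}t_\mu z^\mu\Big\|\le\beta R^{-\nu}.\tag{5}$$
The right side does not depend on the number of monomials on the left.

Evaluate the Taylor series of $g$ at $w=(1,\dots,1)$ and let $m\to\infty$. For any $t\in(0,1]$, the error in (3) is at most
$$\beta\sum_{\nu:\,R^\nu>e^\lambda}R^{-\nu}\le\beta e^{-(1-t)\lambda}\prod_k(1-R_k^{-t})^{-1}.$$
With $a=\min\{\log2,\frac s2\log b\}$, we have $R_k\ge e^{a(k+1)}$. The logarithm of the product is therefore at most
$$\int_0^\infty-\log(1-e^{-atx})\,dx=\frac{\pi^2}{6at}.$$
Taking $t=\lambda^{-1/2}$ proves (3). ∎

*Proof of Theorem 1(i).* Choose subspaces $E_k$ with $\dim E_k\le2^k$, and maps $\pi_k:K\to E_k$ with $\|x-\pi_kx\|\le C2^{-sk}$. Take $B$ from Theorem 6 with $b=2$, and put $\kappa=\delta/(4B)$. Fix $k_0$ so large that, for all $x\in K$ and $k\ge1$,
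$$\|x-\pi_{k_0}x\|\le\delta/2,\qquad\|\pi_{k_0+k}x-\pi_{k_0+k-1}x\|\le\kappa2^{-sk}.$$
The bounded finite-dimensional set $\pi_{k_0}K$ contains a finite $\kappa$-net $Z$. The open ball of radius $\delta/2$ about each $x^*\in Z$ lies in $K_\delta$.

Every $x\in K$ can now be written as $x=x^*+\sum_{k\ge0}x_k$, where $x^*\in Z$ and
$$x_0=\pi_{k_0}x-x^*,\qquad x_k=\pi_{k_0+k}x-\pi_{k_0+k-1}x\quad(k\ge1).$$
We have $\|x_k\|\le\kappa2^{-sk}$, and $x_k$ lies in a fixed space of dimension at most $2^{k_0+k+1}$. Choose bases $\psi_{k,j}$ of these spaces, enlarging any trivial one to a line. Theorem 6 with $\varrho=\delta/2$ approximates $G$ on $K$, with the error (3), using $|Z||\mathcal M|$ Taylor coefficients.

Next replace each $t_\mu$ by the forward difference quotient of order $\mu$ and step $h$, divided by $\mu!$. Since $\mathcal M$ is downward closed, this uses only the values of $G$ at the points
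$$x^*+h\sum_{k,j}\mu_{k,j}\psi_{k,j},\qquad x^*\in Z,\ \mu\in\mathcal M.$$
By Cauchy's estimates, the quotients converge to $t_\mu$ as $h\to0$, uniformly over all $G$ bounded by $\beta$ and all $Y$. The finitely many coordinates $z_{k,j}$ involved are bounded on $K$. A small $h$, independent of $G$, therefore at most doubles the error bound.

Finally take $\lambda=s\log N-C_1(\log N)^\theta$ with $C_1$ large. For large $N$, this gives $|Z||\mathcal M|\le N$ and the stated error. For the remaining $N$, take $\varphi_i=0$ and enlarge $C$. ∎

*Proof of Theorem 1(ii).* Let $X$ be the $\ell^1$ sum of the Euclidean spaces $E_k=\mathbb C^{2^k}$, $k\ge1$. Put $\kappa=(2^s-1)/4$ and
$$K=\{x:|x_k|\le\kappa2^{-sk}\text{ for all }k\}.$$
Then $K$ is compact, lies in the ball of radius $1/4$, and has $d_N(K)=O(N^{-s})$.

Let $Y$ be the $\ell^1$ sum, over multi-indices $\nu$, of the Hilbert spaces $Y_\nu=\bigotimes_kE_k^{\otimes\nu_k}$. Define
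$$G(x)_\nu=\frac{|\nu|!}{\nu!}\bigotimes_kx_k^{\otimes\nu_k}.$$
The components with $|\nu|=\ell$ form a homogeneous polynomial, whose value at $x$ has norm $\|x\|^\ell$ by the multinomial theorem. Hence $G$ is holomorphic on the unit ball and bounded by $2$ on $K_{1/4}$.

Let the $x_k$ be independent and uniform on the spheres of radii $\kappa2^{-sk}$. Then $G(x)_\nu$ has constant norm $a_\nu$ and lies in a product of symmetric tensor spaces of dimension $N_\nu$, where
$$a_\nu=\frac{|\nu|!}{\nu!}\prod_k(\kappa2^{-sk})^{\nu_k},\qquad N_\nu=\prod_k\binom{2^k+\nu_k-1}{\nu_k}.$$
The unitary group acts irreducibly on symmetric tensors of a fixed order. By Schur's lemma, the second moment operator of $G(x)_\nu$ is $a_\nu^2/N_\nu$ times an orthogonal projection. The mean squared distance from $G(x)_\nu$ to any $N$-dimensional subspace is thus at least $a_\nu^2(1-N/N_\nu)$. The coordinate projection $Y\to Y_\nu$ is a contraction, so
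$$d_N(G(K))\ge a_\nu/2\quad\text{whenever }N_\nu\ge2N.\tag{6}$$

For large $N$, set
$$J=\lfloor c_0(\log N)^{s/(2s+1)}\rfloor,\qquad q=\lfloor(\kappa J/e^2)^{1/s}\rfloor,\qquad S=qJ(J+1)/2.$$
If $c_0$ is small, then $S+J\le\log_2N$. Let $k^*$ be the integer with $2N\le2^{S+k^*}q^{-qJ}<4N$. Then $k^*>J$.

Take $\nu_k=q$ for $k\le J$, $\nu_{k^*}=1$, and all other entries zero. Then $N_\nu\ge2^{S+k^*}q^{-qJ}\ge2N$. Since $|\nu|!/\nu!\ge(J/e)^{qJ}$,
$$a_\nu\ge\kappa\Big(\frac{\kappa J}e\Big)^{qJ}2^{-s(S+k^*)}\ge\kappa(4N)^{-s}\Big(\frac{\kappa J}{eq^s}\Big)^{qJ}\ge\kappa(4N)^{-s}e^{qJ}.$$
As $qJ\ge c(\log N)^\theta$, the claim follows from (6). ∎

### 5.2 Proof of Theorem 2

We first approximate functionals.

**Theorem 7.** Let $f\in\mathcal F(U)$ and $\varepsilon\in(0,1/2]$. There is a ReLU network that reads $u$ on a grid $\Gamma_k$ and approximates $f$ within $\varepsilon$ on $U$. The grid size and the number of nonzero parameters are at most $\varepsilon^{-D_U}\mathcal L(\varepsilon)$. The depth is at most $C\log^2\varepsilon^{-1}$, and the parameters are bounded by $\varepsilon^{-C}$.

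*Proof.* We use Theorem 6 with $b=2^{d_U}$, $s=1/D_U$ and $\varrho=\delta/2$. Put $\kappa=\delta/(4BC_0)$. By (1), we can fix $k_0$ so that, for $u\in U$ and $k\ge1$,
$$\|u-I_{k_0}u\|_\infty\le\delta/4,\qquad|\Delta_{k_0+k,x}u|\le\kappa2^{-r_Uk}.$$
For $k\ge0$ and $x\in\Gamma_{k_0+k}$, let $\psi_{k,x}=\kappa2^{-r_Uk}\phi_{k_0+k,x}$. For $a\in\mathbb Z^{\Gamma_{k_0}}$, define
$$u_a^*=\sum_xa_x\psi_{0,x},\qquad z_{0,x}=\frac{u(x)}\kappa-a_x,\qquad z_{k,x}=\frac{2^{r_Uk}}\kappa\Delta_{k_0+k,x}u\quad(k\ge1).$$
The functions $\chi_a(u)=\prod_x\max\{1-|z_{0,x}|,0\}$ form a partition of unity. We keep the finitely many $a$ for which $\chi_a$ does not vanish on $U$.

Suppose $u\in U$ and $\chi_a(u)>0$. Then all $|z_{k,x}|\le1$ and $u=u_a^*+\sum z_{k,x}\psi_{k,x}$. Also $\|u-u_a^*\|_\infty\le\delta/2$, so $f$ is holomorphic on the ball of radius $\varrho$ about $u_a^*$.

For any complex coordinates of modulus at most one, block $k$ has norm at most $\frac{\varrho}{2B}b^{-sk}$. Thus Theorem 6 applies. Moreover, the Taylor coefficients at $u_a^*$ satisfy $|t_{a,\mu}|\le1$, by Cauchy's inequality on the unit polydisc. Taking $\lambda=\log\varepsilon^{-1}+C_1\sqrt{\log\varepsilon^{-1}}$ with $C_1$ large gives
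$$\Big|f(u)-\sum_a\sum_{\mu\in\mathcal M}(\operatorname{Re}t_{a,\mu})\,\chi_a(u)z^\mu\Big|\le\frac\varepsilon2\qquad(u\in U).$$
The number $P$ of terms and the size of the finest grid used are at most $\varepsilon^{-D_U}\mathcal L(\varepsilon)$.

Clipping each $z_{0,x}$ to $[-1,1]$ changes no term. Each $\chi_a(u)z^\mu$ is then a product of $O(\log\varepsilon^{-1})$ numbers in $[-1,1]$. Each factor is computed exactly by a network of bounded size, with parameters at most $\varepsilon^{-C}$. Apply Lemma 1 to every term with accuracy $\varepsilon/(2P)$, pad the networks to equal depth, and add them. ∎

The next two lemmata are proved in the appendix.

**Lemma 2.** For large $W$ and $\varepsilon\in(0,1)$,
$$\log\mathcal N(\varepsilon,\mathcal G_{\rm NN}(W))\le CW(\log^4W+\log\varepsilon^{-1}).$$

For the lower bounds, divide $\Omega_V$ into $J$ congruent cubes. Let $g_j$ be a fixed smooth bump rescaled to the $j$-th cube, with $0\le g_j\le1=\max g_j$. Then
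$$\int g_j^2=\frac cJ,\qquad\Big\|\sum_ja_jg_j\Big\|_{\mathcal H^{r_V}}\le CJ^{1/D_V}\max_j|a_j|.\tag{7}$$
An *$(I,J,\varepsilon)$-family* consists of inputs $u^1,\dots,u^I\in U$ and operators $G_\omega$, $\omega\in\{\pm1\}^{I\times J}$, such that
$$G_\omega(u^i)=\varepsilon\sum_j\omega_{ij}g_j,$$
and such that $G_\omega\in\mathcal C$ for at least a fraction $0.99$ of all $\omega$.

**Lemma 3.** Let $\eta>0$. For all sufficiently small $\varepsilon$, there is an $(I,J,\varepsilon)$-family with $IJ\ge\varepsilon^{-D+\eta}$, and there is one with $I\ge\varepsilon^{-D_U+\eta}$.

*Proof of Theorem 2.* • *Upper bound.* Let $\ell$ be the least integer with $2^{-\ell r_V}\le\varepsilon$. For $u\in U$, (1) on $\Omega_V$ shows that $G(u)$ is within $C\varepsilon$ of
$$I_\ell G(u)=\sum_{k\le\ell}\sum_{y\in\Gamma_k}f_{k,y}(u)\phi_{k,y},\qquad f_{k,y}(u)=\Delta_{k,y}G(u).$$
This sum has $N\le C\varepsilon^{-D_V}$ terms. We have $f_{k,y}/\beta_k\in\mathcal F(U)$, where $\beta_k=C$ for the class $\mathcal A$ and $\beta_k=C2^{-kr_V}$ for the class $\mathcal B$.

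By Theorem 7, each $f_{k,y}$ is approximated within $\varepsilon$ by a branch net. The total size of the branch nets is at most
$$\mathcal L(\varepsilon)\sum_{k\le\ell}2^{kd_V}(\beta_k/\varepsilon)^{D_U}\le\varepsilon^{-D}\mathcal L(\varepsilon).$$
For the class $\mathcal B$, this uses $2^{kr_V(D_V-D_U)}\varepsilon^{-D_U}\le C\varepsilon^{-\max\{D_U,D_V\}}$.

Each $\phi_{k,y}$ is a polynomial, of bounded degree and with bounded coefficients, in a bounded number of clipped affine functions. By Lemma 1, a trunk net of size $O(\log\varepsilon^{-1})$ approximates it within $\varepsilon/N$. Since $\sum_y|\phi_{k,y}|\le C_0$, the total error is at most $C(\ell+1)\varepsilon$. The final clipping does not increase it.

Take $\varepsilon=W^{-1/D}\exp(C_1(\log W)^\theta)$ with $C_1$ large. A multiplier of size $\varepsilon^{-C}$ can be spread over a bounded number of layers with parameters at most $W$. The network then belongs to $\mathcal G_{\rm NN}(W)$ for large $W$, which proves the upper bound.

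• *Lower bound.* The first family in Lemma 3 contains at least $2^{IJ-1}$ members of $\mathcal C$ at mutual distance at least $2\varepsilon$. If each of them is within $\varepsilon/2$ of $\mathcal G_{\rm NN}(W)$, then $\mathcal N(\varepsilon/4,\mathcal G_{\rm NN}(W))\ge2^{IJ-1}$. For $\varepsilon=W^{-1/(D-2\eta)}$ and large $W$, this contradicts Lemma 2. Let $\eta\to0$. ∎

### 5.3 Proof of Theorems 3 and 4

A functional network is a DeepONet with one constant trunk. Theorems 2 and 7, combined with Lemma 2, therefore give
$$\log\mathcal N(t,\mathcal C)\le t^{-D}\mathcal L(t),\qquad\log\mathcal N(t,\mathcal F(U))\le t^{-D_U}\mathcal L(t),\qquad0<t\le\tfrac12.\tag{8}$$
We also need two standard maximal inequalities.

**Lemma 4.** Let $\mathcal T$ be a finite set.

(a) If each $T\in\mathcal T$ is a random vector with independent coordinates in $[0,1]$, then $\mathbb E\max_T\sum_i(\mathbb ET_i-2T_i)\le2\log|\mathcal T|$.

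(b) If each $T\in\mathcal T$ is a fixed vector, and the $\xi_i$ are independent, centered and sub-Gaussian with variance proxy $\sigma^2$, then $\mathbb E\max_T\sum_i(2\xi_iT_i-T_i^2/2)\le4\sigma^2\log|\mathcal T|$.

Let $\rho_n$ be the empirical measure of the $nn_y$ pairs $(u_i,y_{ij})$, with norm $\|\cdot\|_n$ and inner product $\langle\cdot,\cdot\rangle_n$. Let $H_0$ be fixed, with $\|H_0-G\|_{\infty,\infty}\le\varepsilon$. Suppose an estimator $\widetilde G$ takes values in a finite set $\mathcal G^*$, and its loss (2) exceeds that of $H_0$ by at most a random amount $\gamma$. Expanding the two losses gives
$$\tfrac12\|\widetilde G-G\|_n^2\le\Big[2\langle\xi,\widetilde G-G\rangle_n-\tfrac12\|\widetilde G-G\|_n^2\Big]+\varepsilon^2+\gamma-2\langle\xi,H_0-G\rangle_n.$$
Apply Lemma 4(b) conditionally on the design to obtain
$$\mathbb E\|\widetilde G-G\|_n^2\le2\varepsilon^2+2\mathbb E\gamma+\frac{8\sigma^2\log|\mathcal G^*|}{nn_y}.\tag{9}$$

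*Proof of Theorem 3.* This is the bias–variance argument used by Liu et al. (2024), with Theorem 2 supplying $H_0$ and $\varepsilon$. Let $\mathcal G^*$ be a minimal $1/n$-cover of $\mathcal G_{\rm NN}(W)$, and let $\widetilde G\in\mathcal G^*$ be nearest to $\widehat G$. Then (9) holds with $\mathbb E\gamma\le6/n$.

Apply Lemma 4(a) to $T_i=\frac1{4n_y}\sum_j\big(H(u_i)(y_{ij})-G(u_i)(y_{ij})\big)^2$ for $H\in\mathcal G^*$. This gives
$$\mathbb E\|\widetilde G-G\|_\rho^2\le2\,\mathbb E\|\widetilde G-G\|_n^2+\frac{8\log|\mathcal G^*|}n.$$
By Lemma 2, the risk of $\widehat G$ is at most $C\varepsilon^2+CW(\log^4W+\log n)/n$. The choice of $W$ completes the proof. ∎

*Proof of Theorem 4.* • *Upper bound.* Put $\varepsilon=\sqrt{\mathcal E}$, which tends to zero uniformly as $n\to\infty$. Take a minimal $\varepsilon/2$-cover of $\mathcal C$, and replace each member by a DeepONet within $\varepsilon/2$ of it. Call the resulting set $\mathcal G^*$. Both the network size and $\log|\mathcal G^*|$ are at most $\varepsilon^{-D}\mathcal L(\varepsilon)$.

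Let $\widehat G$ minimize (2) over $\mathcal G^*$. Since $\sigma^2/(nn_y)\le\varepsilon^{2+D}$, inequality (9) gives
$$\mathbb E\|\widehat G-G\|_n^2\le\varepsilon^2\mathcal L(\varepsilon).\tag{10}$$
We pass to the population norm one level set at a time. Write $e(u,y)=|\widehat G(u)(y)-G(u)(y)|$, and fix $t\in[\varepsilon,1/2]$.

First fix $y$. The functional $\widehat G(\cdot)(y)$ is within $2t$ of a member $f$ of a fixed $t$-cover of $\mathcal F(U)$. As subsets of $U$,
$$\{e(\cdot,y)>9t\}\subset\{|f-G(\cdot)(y)|>7t\}\subset\{e(\cdot,y)>5t\}.$$
Apply Lemma 4(a) to the indicators of the middle sets, and integrate over $y$. This yields
$$\mathbb E(\rho_u\otimes\rho_y)(e>9t)\le\frac2n\,\mathbb E\sum_i\rho_y\big(e(u_i,\cdot)>5t\big)+\frac{2\log\mathcal N(t,\mathcal F(U))}n.$$

Next, $\widehat G$ is within $2t$ of a member $H$ of a fixed $t$-cover of $\mathcal C$, and
$$\{e>5t\}\subset\{|H-G|>3t\}\subset\{e>t\}.$$
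Given the inputs, the $nn_y$ points $y_{ij}$ are independent. A second use of Lemma 4(a), together with (8), gives
$$\mathbb E(\rho_u\otimes\rho_y)(e>9t)\le4\,\mathbb E\rho_n(e>t)+\mathcal L(\varepsilon)\Big(\frac{t^{-D_U}}n+\frac{t^{-D}}{nn_y}\Big).\tag{11}$$

Let $t$ range over the numbers $2^k\varepsilon\le1/2$, $k\ge0$. Since $e\le2$,
$$e^2\le81\varepsilon^2+324\sum_tt^2\mathbf 1_{\{e>9t\}},\qquad\sum_tt^2\mathbf 1_{\{e>t\}}\le\tfrac43e^2.$$
The quantities $t^{2-D_U}/n$ and $t^{2-D}/(nn_y)$ are monotone in $t$. By the definition of $\mathcal E$, both are at most $\varepsilon^2$ at $t=\varepsilon$ and at $t=1$. Multiplying (11) by $t^2$, summing and using (10) gives
$$\mathbb E\|\widehat G-G\|_\rho^2\le\varepsilon^2\mathcal L(\varepsilon)=\mathcal E^{1-o(1)}.$$

• *Lower bound.* Take an $(I,J,\varepsilon)$-family and draw $\omega$ uniformly. Let $\rho_u$ be uniform on the $I$ inputs, let $\rho_y$ be uniform on $\Omega_V$, and let the noise be Gaussian with variance $\sigma^2$. For any estimator, let $\widehat\omega_{ij}\in\{\pm1\}$ be the sign of $\int\widehat G(u^i)g_j$. By (7),
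$$\|\widehat G-G_\omega\|_\rho^2\ge\frac{c\varepsilon^2}{IJ}\,\#\{(i,j):\widehat\omega_{ij}\ne\omega_{ij}\}.$$
Let $N_{ij}$ count the observations with input $u^i$ and location in cube $j$. Only these observations depend on $\omega_{ij}$, and they depend on no other sign. Suppose that one of the following holds:
$$I\ge2n,\qquad IJ\ge2nn_y,\qquad\sigma^2IJ\ge2nn_y\varepsilon^2.\tag{12}$$
In the first two cases, $N_{ij}=0$ with probability at least $1/2$. In the third, Markov's inequality gives $N_{ij}\varepsilon^2\le\sigma^2$ with probability at least $1/2$. On either event, the conditional probability of a wrong sign is at least $\mathbb P(Z>1)>0.15$, where $Z$ is standard normal.

The expected fraction of wrong signs thus exceeds $0.07$. Discarding the $\omega$ with $G_\omega\notin\mathcal C$ removes at most $0.01$ from this expectation. Hence $\mathcal R\ge c\varepsilon^2$. By Lemma 3, the three conditions in (12) can be met with
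$$\varepsilon=(2n)^{-\frac1{D_U-\eta}},\qquad\varepsilon=(2nn_y)^{-\frac1{D-\eta}},\qquad\varepsilon=\Big(\frac{\sigma^2}{2nn_y}\Big)^{\frac1{2+D-\eta}},$$
respectively. The last choice is needed only if $\sigma>0$.

Finally, let $\rho_u$ give mass $1/(2n)$ to the constant function $1$ and the remaining mass to $0$. The two operators $G_\pm(u)(y)=\pm u(0)/(1+\delta)$ belong to $\mathcal C$. With probability at least $1/2$, all sampled inputs are zero and the data do not distinguish them. Thus $\mathcal R\ge c/n$. Letting $\eta\to0$ completes the proof. ∎

### 5.4 Proof of Theorem 5

• *Upper bound.* Apply Theorem 1 with exponents tending to $s$. On $K$, every $f\in\mathcal F(K)$ is within $t/4$ of a fixed linear space of dimension $N\le t^{-1/s-o(1)}$. The approximants have uniform norm at most $2$. A volume estimate gives
$$\log\mathcal N(t,\mathcal F(K))\le CN\log(C/t)\le t^{-1/s-o(1)}.$$
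The upper bound in the proof of Theorem 4 now applies, with $\Omega_V$ a single point, $n_y=1$ and $D=D_U=1/s$. Here $\mathcal G^*$ is an $\varepsilon$-cover of $\mathcal F(K)$, and $\mathcal L(\varepsilon)$ is replaced by $\varepsilon^{-o(1)}$.

• *Lower bound.* We use a determinant argument familiar from the analysis of greedy reduced bases. Fix an integer $m$, and let $N=8mM$. Choose $x_1,\dots,x_N\in K$ successively, each as far as possible from the span of its predecessors. Let $\alpha_1\ge\dots\ge\alpha_N$ be the singular values of the map $Q:a\mapsto\sum_ia_ix_i$.

Gram–Schmidt orthogonalization and best low-rank approximation give
$$\prod_i\alpha_i\ge d_N(K)^N,\qquad\sum_{i>j}\alpha_i^2\le N\,d_j(K)^2.$$
For small $\eta>0$, the second inequality implies $\alpha_i\le C\sqrt{N/i}\;i^{-s+\eta}$. Stirling's formula then gives $\prod_{i\le N/2}\alpha_i\le(CN^{-s+\eta})^{N/2}$. Comparing this with the first inequality yields $\alpha_{N/2}\ge N^{-s-o(1)}$.

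We need the following case of the restricted invertibility theorem (Spielman and Srivastava, 2012). If $P$ is an orthogonal projection of rank $N/2$ on $\mathbb R^N$, then there is a set of $N/8$ coordinates such that $|Pa|\ge|a|/\sqrt8$ for every $a$ supported on it.

Apply this to the projection onto the leading $N/2$ right singular vectors of $Q$. We obtain $mM$ of the points, relabeled $x_{a,i}$ with $a\le m$ and $i\le M$, on whose coordinates $Q$ is bounded below by $\gamma=\alpha_{N/2}/\sqrt8$. Multiplying the pseudoinverse of this restriction by $\gamma$ gives a linear contraction
$$u\mapsto(w_1(u),\dots,w_m(u))\in(\mathbb R^M)^m$$
that maps the $x_{a,i}$ to $\gamma$ times the coordinate vectors.

For $\mathbf i\in\{1,\dots,M\}^m$, convexity gives $u^{\mathbf i}=\frac1m\sum_ax_{a,i_a}\in K$, and $w_a(u^{\mathbf i})=(\gamma/m)e_{i_a}$. The maps $w_a$ are bounded on $K_\delta$, uniformly in $M$. By (13) in the appendix, the functional
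$$f_\omega(u)=cM^{-1/2}\sum_{\mathbf i}\omega_{\mathbf i}\prod_aw_{a,i_a}(u)$$
belongs to $\mathcal F(K)$ for at least a fraction $0.99$ of all signs, when $M$ is large. It takes the values $\omega_{\mathbf i}\varepsilon_M$ at the $M^m$ points $u^{\mathbf i}$, where $\varepsilon_M\ge M^{-sm-1/2-o(1)}$.

Take $m$ large and scale the amplitude down as needed. For every $\eta>0$ and all small $\varepsilon$, we get a family of amplitude $\varepsilon$ with $J=1$ and $I\ge\varepsilon^{-1/s+\eta}$. The lower bound in the proof of Theorem 4 applies to it. For the term $1/n$, use two distinct points of $K$ and a small affine functional that vanishes at exactly one of them. ∎

## 6 Conclusion

Holomorphic maps preserve the Kolmogorov width exponent of their input set, with a subpolynomial loss whose sharp order is given by Theorem 1. As a result, DeepONets obey power laws on infinite-dimensional input sets of arbitrarily low Hölder regularity. We determined the exponents in the model size, the numbers of input and output observations, and the noise level.

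The lower bounds concern operator classes, so an individual equation may be easier to learn. The results do not cover operators that fail to be holomorphic, such as those producing shocks. We also do not analyze the optimization of the networks, or identify the subpolynomial factors in Theorems 2–5.

## Appendix: Proof of Lemmata in Section 5

### A.1 Proof of Lemma 2

Put $L=\log^3W$. There are at most $W^{CW}$ choices for the number of subnetworks, their depths and the positions of the nonzero parameters. Fix one choice.

All inputs are bounded by one, so by induction the neurons in layer $l$ are bounded by $(2W^2)^l$. Changing each parameter by at most $h$ changes the output of a subnetwork by at most $hL(2W^2)^L$. It therefore changes the DeepONet by at most $2WhL(2W^2)^{2L}$. Choose $h$ so that this equals $\varepsilon$, and discretize each of the at most $W$ parameters in $[-W,W]$ with step $h$. ∎

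### A.2 Proof of Lemma 3

Fix an integer $m$. Constants in this proof may depend on $m$.

Let $\omega_{\mathbf i}$, $\mathbf i\in\{1,\dots,M\}^m$, be independent uniform signs. With probability at least $1-e^{-M}$,
$$\Big|\sum_{\mathbf i}\omega_{\mathbf i}\prod_{a=1}^mw_{a,i_a}\Big|\le C\sqrt M\prod_{a=1}^m|w_a|\qquad\text{for all }w_1,\dots,w_m\in\mathbb C^M.\tag{13}$$
To see this, first fix real unit vectors. By Hoeffding's inequality, the left side exceeds $t$ with probability at most $2e^{-t^2/2}$. The real sphere has a $1/(2m)$-net with at most $(1+4m)^M$ points, and the supremum over real unit vectors is at most twice the maximum over the net. A union bound with $t=C\sqrt M$ proves the real case. Splitting into real and imaginary parts costs a factor of at most $2^m$.

Let $M$ be a power of two. Choose $mM$ disjoint cubes in $\Omega_U$ of side $h\asymp M^{-1/d_U}$, indexed by $a\le m$ and $l\le M$. In the open unit cube, fix a finite difference $T$ of order $\lceil r_U\rceil$ and a smooth bump $\psi$ with $T\psi=1$. Let $T_{a,l}$ and $\psi_{a,l}$ be their copies in the small cubes, obtained by rescaling the argument. These systems are biorthogonal, and
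$$|T_{a,l}u|\le C\quad\text{on }U_\delta,\qquad|T_{a,l}u|\le Ch^{r_U}\le CM^{-1/D_U}\quad\text{on }U.$$

Let $(S_{il})$ be an $M\times M$ Hadamard matrix with entries $\pm1$. Define
$$w_{a,i}(u)=\frac1M\sum_lS_{il}T_{a,l}u,\qquad u^{\mathbf i}=c_1h^{r_U}\sum_{a,l}S_{i_al}\psi_{a,l}.$$
For small $c_1$, all $u^{\mathbf i}$ belong to $U$. Orthogonality of the rows of $S$ gives
$$|w_a(u)|\le\max_l|T_{a,l}u|,\qquad w_a(u^{\mathbf i})=c_1h^{r_U}e_{i_a}.$$

Take $I=M^m$. Take $J\asymp M^{mD_V/D_U}$ if $\mathcal C=\mathcal A$, and $J=1$ if $\mathcal C=\mathcal B$. Set
$$G_\omega(u)=c_2M^{-1/2}\sum_{j=1}^J\Big(\sum_{\mathbf i}\omega_{\mathbf ij}\prod_aw_{a,i_a}(u)\Big)g_j.$$
For large $M$, inequality (13) holds for all $j$ with probability at least $1-Je^{-M}\ge0.99$. On this event, the coefficient of each $g_j$ is bounded by $Cc_2$ on $U_\delta$, and by $Cc_2M^{-m/D_U}$ on $U$. By (7), $G_\omega\in\mathcal C$ if $c_2$ is small.

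We have constructed an $(I,J,\varepsilon_M)$-family with $\varepsilon_M\asymp M^{-m/D_U-1/2}$. Given a small $\varepsilon$, choose the largest $M$ with $\varepsilon_M\ge\varepsilon$, and scale the operators down to amplitude $\varepsilon$. Then $\varepsilon\asymp\varepsilon_M$.

If $m$ is large in terms of $\eta$, this gives $I\ge\varepsilon^{-D_U+\eta}$. For $\mathcal C=\mathcal A$, it also gives $IJ\ge\varepsilon^{-D_U-D_V+\eta}$. The only remaining case is $\mathcal C=\mathcal B$ with $D=D_V>D_U$. There we take $I=1$ and the constant operators $G_\omega=\varepsilon\sum_j\omega_jg_j$, with $J\asymp\varepsilon^{-D_V}$ chosen by (7). ∎
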